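# The Price of Additional Feedback in Asynchronous Model Predictive Control Under Small Model Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract**—Performance bounds for certainty-equivalence model predictive control (CE-MPC) typically improve with more frequent feedback, but they do not say whether the performance itself does. This paper determines how much harm additional feedback can do. We consider smooth input-constrained nonlinear models with quadratic cost, a nondegenerate nominal optimum, and an infinite prediction horizon. The mismatch is time-varying, possibly non-smooth, $\varepsilon$-Lipschitz, and zero at the origin. For every schedule with bounded inter-execution steps, the worst-case competitive ratio is shown to be $1+c\varepsilon^2+o(\varepsilon^2)$, with an exact formula for $c$. One additional feedback time multiplies $c$ by at most $4/3$. One additional time in every interval multiplies it by at most $4$, and cutting every interval into $r$ pieces multiplies it by at most $(\pi^{-1}\ln r+2.3)^2$. The first two factors are sharp, and the third is sharp up to its additive constant, already for single-input linear models. No finite factor exists if an original feedback time is dropped, or if the nominal model is merely Lipschitz.

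**Index Terms**—Nonlinear model predictive control, asynchronous feedback, competitive ratio, triangular truncation.

## I. Introduction

Model predictive control (MPC) compensates for an imperfect model by measuring the state and planning again. When measurement or computation is expensive, it does so only at selected times and follows the stored plan in between. The choice of these times is usually viewed as a tradeoff in which every additional update buys some performance.

Existing guarantees support this view. Liu, Alan, Shi, and De Schutter [1] bound the competitive ratio of asynchronous CE-MPC under Lipschitz mismatch, and their bound improves as the maximum inter-execution step decreases. The regret bounds for plan reuse in [2] behave in the same way, and Grüne and Palma [3] quantify the potential benefit of re-optimization through moduli of continuity. Time-triggered CE-MPC is analyzed in [4], [5]. However, comparing two upper bounds does not compare two controllers.

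There are also indications in the opposite direction. Thau and Witsenhausen [6] showed by example that certainty-equivalent feedback can be inferior to open-loop control, and the nominal finite-horizon guarantees of [7] can improve with the control horizon. To our knowledge, the size of the possible harm under model mismatch has not been determined. We address three questions:

1. *What is the actual worst-case competitive ratio of a given feedback schedule?*
2. *If feedback times are added, can the deterioration be bounded independently of the system?*
3. *How large can the deterioration be?*

For regular nominal problems (Assumption 1), an infinite horizon, and mismatch level $\varepsilon\to0$, the contributions are as follows:

1. We compute the leading coefficient of the competitive ratio exactly. The excess over one is of order $\varepsilon^2$, whereas the bound of [1] contains terms of order $\varepsilon$.
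2. We bound the growth of this coefficient by $4/3$ for one additional feedback time, by $4$ for a twofold refinement, and by $(\pi^{-1}\ln r+2.3)^2$ for an $r$-fold refinement. These factors do not depend on the dimensions, dynamics, costs, or interval lengths.
3. We construct linear systems whose factors approach $4/3$, $4$, and at least $(\pi^{-1}\ln r-0.16)^2$. Thus feedback at every step can be worse than periodic feedback by an arbitrarily large factor. We also show that neither nestedness of the schedules nor regularity can simply be omitted.

Several ingredients are borrowed. Quadratic suboptimality of certainty equivalence is known for parametric errors in linear-quadratic (LQ) control [8]. Writing LQ regret as a squared norm is standard [9]. The constants $2/\sqrt3$ and $\pi^{-1}\ln r$ are known for triangular truncation of matrices in the spectral norm [10]–[12]. Our starting point is that replanning acts on the regret operator as such a truncation, in a different norm dictated by the mismatch.

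Sections II and III give the setting. Section IV derives the exact coefficient, and Section V compares schedules. Section VI gives an example, and Section VII concludes. Proofs are in the appendices.

## II. Preliminaries

### A. Notation

Let $\mathbb N=\{0,1,\dots\}$ and $a_+=\max\{a,0\}$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean for vectors and $\ell_2$ for sequences. The norm of a sequence restricted to an index set $I$ is $\|\cdot\|_I$. For $Q\succ0$, $\|x\|_Q^2=x^\top Qx$. For a state–input pair $z=(x,u)$, let $|z|=\|x\|+\|u\|$.

### B. System Description & Optimal Control

As in [1], the plant is
$$x_{t+1}=f(x_t,u_t)+\Delta_t(x_t,u_t),\qquad x_t\in\mathbb R^n,\quad u_t\in\mathcal U\subseteq\mathbb R^m. \tag{1}$$
The class $\mathcal D_\varepsilon$ consists of all sequences $\Delta=(\Delta_t)$ such that
$$\Delta_t(0,0)=0,\qquad \|\Delta_t(z)-\Delta_t(z')\|\le\varepsilon|z-z'|.$$
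A trajectory $z=(z_t)$ costs $J(z)=\sum_t\ell(z_t)$, where $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ and $Q,R\succ0$. An oracle that knows $\Delta$ pays the infimal cost $V_\Delta(x_0)$. Write $V=V_0$ for the nominal value function, and define the Bellman residual
$$q(x,u)=\ell(x,u)+V(f(x,u))-V(x).$$

**Assumption 1 (Regularity).**

(a) $f$ is $C^2$, $f(0,0)=0$, and $\mathcal U$ is a polyhedron with $0$ in its interior.

(b) The nominal problem has an optimal trajectory $\bar z$ of finite cost from $x_0\ne0$. On an open neighborhood of $\{\bar x_t\}_t\cup\{0\}$, $V$ is finite and $C^2$, and $q(x,\cdot)$ has a unique minimizer $\kappa(x)$ over $\mathcal U$, with $\kappa\in C^1$.

(c) Let $E_t$ be the direction space of the face of $\mathcal U$ that has $\bar u_t$ in its relative interior. Then $\kappa(x)\in\bar u_t+E_t$ for $x$ near $\bar x_t$, and $\nabla_u^2q(\bar z_t)$ is positive definite on $E_t$. Moreover, $\nabla_uq(\bar z_t)^\top v>0$ for every feasible direction $v\notin E_t$ at $\bar u_t$.

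Condition (c) collects the usual active-set, second-order, and strict complementarity conditions. It allows active input constraints. Assumption 1 holds at every $x_0\neq0$ for stabilizable unconstrained LQ problems, and it places no smoothness requirement on $\Delta$.

### C. Asynchronous Model Predictive Control

A *schedule* is a set $\mathcal T=\{0=t_0<t_1<\cdots\}\subseteq\mathbb N$ with $t_{j+1}-t_j\le M$ for some finite $M$. Its *intervals* are the sets $[t_j,t_{j+1})$. Let $\tau(t)=\max\{s\in\mathcal T:s\le t\}$.

At each $t\in\mathcal T$, the controller measures $x_t$ and computes a nominally optimal input sequence, which it applies until the next feedback time. Near $\bar z$, this reads
$$u_t=\kappa(\hat x_t),\qquad 
\hat x_t=\begin{cases}x_t,&t\in\mathcal T,\\ f(\hat x_{t-1},u_{t-1}),&t\notin\mathcal T.\end{cases} \tag{2}$$
The closed-loop trajectory is denoted by $z^{\mathcal T}$.

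The infinite horizon isolates the effect of feedback from that of horizon truncation. The same controller results from any horizon $N>M$ with terminal cost $V$. In the unconstrained LQ case, it is therefore the controller of [1] with the Riccati terminal weight.

## III. Problem Formulation

The worst-case competitive ratio of a schedule and its *loss coefficient* are
$$\mathcal R_{\mathcal T}(\varepsilon)=\sup_{\Delta\in\mathcal D_\varepsilon}\frac{J(z^{\mathcal T})}{V_\Delta(x_0)},\qquad 
c_{\mathcal T}=\lim_{\varepsilon\searrow0}\frac{\mathcal R_{\mathcal T}(\varepsilon)-1}{\varepsilon^2}.$$

**Definition 1 (Refinement).** A schedule $\mathcal T'\supseteq\mathcal T$ is an *$r$-refinement* of $\mathcal T$ if it cuts each interval of $\mathcal T$ into at most $r$ intervals.

The objectives are to compute $c_{\mathcal T}$ and to find how large $c_{\mathcal T'}/c_{\mathcal T}$ can be. This differs from the worst case over all schedules with a given $M$, which is bounded in [1] and is monotone in $M$ by definition.

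## IV. Analysis of a Fixed Feedback Schedule

Let $A_t,B_t$ be the Jacobians of $f$ at $\bar z_t$, and set
$$K_t=\nabla\kappa(\bar x_t),\quad F_t=A_t+B_tK_t,\quad P_t=\tfrac12\nabla^2V(\bar x_t),\quad\lambda_t=\tfrac12\nabla V(\bar x_{t+1}).$$
Let $\Pi_t$ be the orthogonal projection onto $E_t$, and let $H_t$ be the compression of $\frac12\nabla_u^2q(\bar z_t)$ to $E_t$. Define $\mathcal Y=\{d\in\ell_2:d_t\in E_t\}$ and the kernel
$$S_{ts}=\begin{cases}H_t^{-1/2}\Pi_tB_t^\top(F_s\cdots F_{t+1})^\top P_{s+1},&s\ge t,\\ -H_t^{1/2}K_tA_{t-1}\cdots A_{s+1},&s<t,\end{cases} \tag{3}$$
where empty products equal the identity. The *regret operator* $S_{\mathcal T}:\ell_2\to\mathcal Y$ is
$$(S_{\mathcal T}w)_t=\sum_{s\ge\tau(t)}S_{ts}w_s. \tag{4}$$
Row $t$ is the weighted input error caused by the disturbances that the controller has not yet seen. The schedule only decides which entries of the fixed kernel (3) are kept.

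The mismatch values along $\bar z$ lie in $\varepsilon\mathcal W$, where
$$\mathcal W=\{w:\|w_t\|\le a_t\text{ for all }t\},\qquad a_t=|\bar z_t|.$$
Finally, for $d\in\mathcal Y$, let $\mathcal Zd=(\xi,\nu)$ solve
$$\xi_0=0,\qquad\nu_t=K_t\xi_t+H_t^{-1/2}d_t,\qquad\xi_{t+1}=A_t\xi_t+B_t\nu_t,$$
and define the seminorm $p(d)=\sum_t\|\lambda_t\|\,|(\mathcal Zd)_t|$.

**Theorem 1 (Exact Loss Coefficient).** *Let Assumption 1 hold. For every schedule, $c_{\mathcal T}$ exists and equals $\sigma_{\mathcal T}^2/V(x_0)$, where*
$$\sigma_{\mathcal T}=\sup_{d\in\mathcal Y,\ \|d\|\le1}\Big\{\sum_ta_t\|(S_{\mathcal T}^*d)_t\|+p(d)\Big\}<\infty. \tag{5}$$
*The bound $\mathcal R_{\mathcal T}(\varepsilon)\le1+c_{\mathcal T}\varepsilon^2+o(\varepsilon^2)$ is uniform over schedules with the same $M$.*

The proof is given in Appendix A. The first term in (5) is what the oracle gains from knowing the values of the mismatch. The second is what it gains by steering to nearby points where the mismatch is more favorable. Only the first depends on the schedule.

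**Remark 1.** For an unconstrained LQ problem with an additive disturbance $w\in\ell_2$, the computation has no remainder, and the cost exceeds that of the oracle by exactly $\|S_{\mathcal T}w\|^2$. If the $w_s$ are independent with zero mean and summable variances, the expected excess is $\sum_t\sum_{s\ge\tau(t)}\mathbb E\|S_{ts}w_s\|^2$. Additional feedback then never hurts. In the worst case, however, deleting terms from (4) can destroy cancellations.

## V. Performance Analysis Under Additional Feedback

All proofs for this section are given in Appendix B.

### A. System-Independent Bounds

Refining a schedule deletes a block-triangular part of each diagonal block of $S_{\mathcal T}$. Spectral-norm bounds for this operation do not apply directly, because $\mathcal W$ is a product of balls. This set is invariant under sign changes at individual times, so we represent the truncation by random signs.

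**Lemma 1 (Sign Factorization).** *For each $r\ge1$, there are random variables $b_1,\dots,b_r\in\{-1,1\}$ and $\varrho_1,\dots,\varrho_r\in\mathbb R$ such that*
$$\mathbb E[\varrho_ib_j]=\begin{cases}1,&j\ge i,\\-1,&j<i,\end{cases}\qquad 
(\mathbb E\varrho_i^2)^{1/2}\le\gamma_r:=\frac2\pi\ln r+1.6.$$

**Theorem 2 (Price of Additional Feedback).** *Let Assumption 1 hold, and let $\mathcal T\subseteq\mathcal T'$ be schedules.*

*(i) If $\mathcal T'\setminus\mathcal T$ is a single time, then $c_{\mathcal T'}\le\frac43c_{\mathcal T}$.*

*(ii) If $\mathcal T'$ is a $2$-refinement of $\mathcal T$, then $c_{\mathcal T'}\le4c_{\mathcal T}$.*

*(iii) If $\mathcal T'$ is an $r$-refinement of $\mathcal T$, then $c_{\mathcal T'}\le(\pi^{-1}\ln r+2.3)^2c_{\mathcal T}$.*

**Remark 2.** Suppose that an event trigger adds at most $r-1$ updates to each interval of $\mathcal T$. For each $\Delta$, its closed loop coincides with that of some $r$-refinement. By the uniformity in Theorem 1, its competitive ratio is at most $1+(\pi^{-1}\ln r+2.3)^2c_{\mathcal T}\varepsilon^2+o(\varepsilon^2)$, whatever the triggering rule.

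### B. Matching Lower Bounds

The two halves of the kernel (3) are tied together by the Riccati equation, which might be expected to exclude harmful cancellations. The next lemma shows that it does not. Let $\mathcal L$ be the class of problems with $f(x,u)=Ax+Bu$, $A$ nilpotent, $B\ne0$, $\mathcal U=\mathbb R$, and $x_0\ne0$. In this class $c_{\mathcal T}>0$, since $S_{00}\ne0$.

**Lemma 2 (Kernel Realization).** *Let $(\varphi_k)_{k\in\mathbb Z}$ and $(\alpha_t)_{t\in\mathbb N}$ be nonzero, finitely supported real sequences with $\alpha_t\ge0$. Define*
$$\mathcal N_{\mathcal T}^2=\max_{|\omega_s|\le\alpha_s}\ \sum_{t\ge0}\Big(\sum_{s\ge\tau(t)}\varphi_{t-s}\omega_s\Big)^2.$$
*There are a constant $H>0$ and a sequence of problems in $\mathcal L$ along which $\sigma_{\mathcal T}\to H^{-1/2}\mathcal N_{\mathcal T}$ for every schedule.*

**Theorem 3 (Sharpness).** *The supremum of $c_{\mathcal T'}/c_{\mathcal T}$ over $\mathcal L$ is:*

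*(i) equal to $4/3$ for $\mathcal T=\mathbb N\setminus\{1\}$ and $\mathcal T'=\mathbb N$;*

*(ii) equal to $4$ for $\mathcal T=2\mathbb N$ and $\mathcal T'=\mathbb N$;*

*(iii) at least $(\pi^{-1}\ln r-0.16)^2$ for $\mathcal T=r\mathbb N$, $\mathcal T'=\mathbb N$, and $r\ge2$, even if each coefficient is first maximized over $x_0\neq0$;*

*(iv) infinite whenever $\mathcal T\not\subseteq\mathcal T'$.*

Combining Theorems 2 and 3 gives, for every $M\ge2$,
$$\frac{\ln M}{\pi}-0.16\ \le\ \sup\sqrt{\frac{c_{\mathbb N}}{c_{M\mathbb N}}}\ \le\ \frac{\ln M}{\pi}+2.3,$$
where the supremum is over all regular problems with $c_{M\mathbb N}>0$. Moreover, a system-independent comparison exists if and only if all original feedback times are kept. For example, changing the period from $4$ to $2$ costs at most a factor $4$, whereas changing it from $3$ to $2$ can cost any factor.

### C. Non-Smooth Nominal Models

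The framework of [1] also admits nominal models that are only Lipschitz. For these, a single measurement can do unbounded harm.

**Proposition 1 (Failure Without Regularity).** *There is an absolute constant $C$ with the following property. For each $\beta\geq1$, there are a globally Lipschitz, piecewise-linear nominal model, an initial state, and a period $M$ such that*
$$\limsup_{\varepsilon\searrow0}\frac{\mathcal R_{M\mathbb N}(\varepsilon)-1}{\varepsilon}\le C,\qquad
\liminf_{\varepsilon\searrow0}\frac{\mathcal R_{M\mathbb N\cup\{1\}}(\varepsilon)-1}{\varepsilon}\ge\frac\beta2-1.$$

## VI. Numerical Example

The mechanism can be checked by hand with an additive disturbance. Consider
$$x_{t+1}=\big(x_t^{(2)},\ x_t^{(3)}+u_t,\ 0\big)+\omega_t\,(2,1,-1),\qquad x_0=0,$$
with $Q=I$, $R=1$, $|\omega_0|,|\omega_1|\le1$, and $\omega_t=0$ afterwards. The Riccati matrix is $\operatorname{diag}(1,2,5/3)$, and $\kappa(x)=-\frac23x^{(3)}$. Direct evaluation gives the following costs.

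| $(\omega_0,\omega_1)$ | Oracle | Schedule $\mathbb N\setminus\{1\}$ | Schedule $\mathbb N$ |
|---|---|---|---|
| $\pm(1,1)$ | $34/3$ | $50/3$ | $54/3$ |
| $\pm(1,-1)$ | $34/3$ | $50/3$ | $38/3$ |

By Remark 1, the two excess costs are $\frac43[(\omega_0+\omega_1)^2+(\omega_1-\omega_0)^2]$ and $\frac43[(\omega_0+\omega_1)^2+\omega_1^2]$, in agreement with the table. The measurement at $t=1$ raises the worst-case excess from $16/3$ to $20/3$. When the disturbance persists, the better-informed controller corrects an error that the next disturbance would have canceled.

## VII. Conclusions and Future Work

For regular problems with an infinite horizon and small mismatch, this paper has determined the loss coefficient of every feedback schedule. The largest possible price of additional feedback is $4/3$ for one measurement, $4$ for a twofold refinement, and $(\pi^{-1}\ln r+O(1))^2$ for an $r$-fold refinement.

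The extremal systems have widely separated cost weights, and the range of $\varepsilon$ on which the expansion is accurate depends on the system. Open directions include bounds in terms of conditioning, inexact terminal costs, and weakly active constraints.

## Appendix A: Details of Section IV

Constants $C,c>0$ depend only on the nominal problem, $x_0$, and $M$. Since $\bar z\in\ell_2$, the set $\{\bar z_t\}_t\cup\{0\}$ is compact, and $E_t=\mathbb R^m$ for all large $t$. Neighborhoods and Taylor remainders can therefore be taken uniform in $t$.

Denote the limits of the matrices by a subscript $\infty$. Expanding $V(x)\ge\|x\|_Q^2$ and $V(f(x,\kappa(x)))\le V(x)-\|x\|_Q^2$ at the origin gives
$$\nabla V(0)=0,\qquad P_\infty\succeq Q,\qquad F_\infty^\top P_\infty F_\infty\preceq P_\infty-Q.$$
Hence the products $F_s\cdots F_t$ decay exponentially in $s-t$, uniformly in $t$. Also $H_\infty=R+B_\infty^\top P_\infty B_\infty\succ0$ and $\lambda\in\ell_2$. It follows that $S_{\mathcal T}$ and $\mathcal Z$ are bounded, $p$ is continuous, and $\sigma_{\mathcal T}<\infty$.

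For a trajectory $z$ of (1) from $x_0$, write
$$\delta z=z-\bar z,\quad w_t=\Delta_t(z_t),\quad\bar w_t=\Delta_t(\bar z_t),\quad v_t=u_t-\kappa(x_t)=v_t^\parallel+v_t^\perp,$$
with $v_t^\parallel=\Pi_tv_t$. Then
$$\bar w\in\varepsilon\mathcal W,\qquad\|w_t-\bar w_t\|\le\varepsilon|\delta z_t|. \tag{6}$$

### A. Auxiliary Lemmas

**Lemma 3.** *For sufficiently small $\eta$ and $\varepsilon$, the following hold, where $o(1)\to0$ as $\eta,\varepsilon\to0$.*

*(a) If $|\delta z_t|\le\eta$ for $t<T$, then $\|\delta x\|_{[0,T]}+\|\delta u\|_{[0,T)}\le C(\|v\|_{[0,T)}+\varepsilon)$.*

*(b) If $|\delta z_t|\le\eta$, then $q(z_t)\ge(1-o(1))\|v_t^\parallel\|_{H_t}^2+c\|v_t^\perp\|$. If also $v_t^\perp=0$, then $q(z_t)=(1+o(1))\|v_t\|_{H_t}^2$.*

*(c) If $\|\delta z\|\le\eta$, then*
$$J(z)=V(x_0)+\sum_tq(z_t)+2\langle\lambda,w\rangle+\sum_t(2\delta x_{t+1}-w_t)^\top P_{t+1}w_t+o(1)\,\varepsilon(\varepsilon+\|\delta z\|). \tag{7}$$

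*Proof.* (a) Linearization gives
$$\begin{aligned}\delta x_{t+1}&=F_t\delta x_t+B_tv_t+w_t+o(1)(\|\delta x_t\|+\|v_t\|),\\ \delta u_t&=K_t\delta x_t+v_t+o(1)\|\delta x_t\|.\end{aligned} \tag{8}$$
Exponential stability and (6) yield $\|\delta x\|_{[0,T]}\le C(\|v\|_{[0,T)}+\varepsilon)+o(1)\|\delta x\|_{[0,T)}$. Absorb the last term and use the second line of (8).

(b) The minimizer $\kappa(x_t)$ lies in the relative interior of the face of $\bar u_t$. Thus $q$ and $\Pi_t\nabla_uq$ vanish at $(x_t,\kappa(x_t))$, and
$$q(x_t,\kappa(x_t)+v_t^\parallel)=(1+o(1))\|v_t^\parallel\|^2_{H_t}.$$
The cone of feasible directions at $\bar u_t$ is closed and invariant under translation by $E_t$. It contains $u_t-\bar u_t$, and hence $v_t^\perp$. By Assumption 1(c), compactness of the unit sphere, and continuity of $\nabla_uq$, adding $v_t^\perp$ to the input increases $q$ by at least $c\|v_t^\perp\|$.

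(c) Since $V(x_t)\to0$, summing the definition of $q$ gives
$$J(z)=V(x_0)+\sum_tq(z_t)+\sum_t[V(x_{t+1})-V(x_{t+1}-w_t)].$$
Integrate $\nabla V(\bar x_{t+1}+h)=2\lambda_t+2P_{t+1}h+o(\|h\|)$ along each segment. Then sum the remainders using the Cauchy–Schwarz inequality and $\|w\|\le C\varepsilon$. ∎

Call a family of trajectories *close* if $\|\delta z\|=O(\varepsilon)$ and $\|v^\perp\|=O(\varepsilon^2)$. For such trajectories, define $y\in\mathcal Y$ by
$$y_t=H_t^{1/2}v_t^\parallel+(S_{\mathbb N}\bar w)_t.$$

**Lemma 4.** *Let $z,z'$ be close trajectories for the same $\Delta$, with $v^\perp=0$. Then*
$$z-z'=\mathcal Z(y-y')+o(\varepsilon), \tag{9}$$
$$J(z)-J(z')\le\|y\|^2-\|y'\|^2+2\langle\lambda,w-w'\rangle+o(\varepsilon^2). \tag{10}$$
*Equality holds in (10) if also $v'^\perp=0$.*

*Proof.* By (6) and (8), a close trajectory satisfies
$$\delta x_{s+1}=\sum_{t\le s}F_s\cdots F_{t+1}(B_tv_t^\parallel+\bar w_t)$$
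up to an $\ell_2$ error $o(\varepsilon)$. Together with (8), this proves (9). By (3), it also shows that the last sum in (7) equals
$$2\sum_t\langle H_t^{1/2}v_t^\parallel,(S_{\mathbb N}\bar w)_t\rangle+o(\varepsilon^2)$$
plus a term depending only on $\bar w$. Applying Lemma 3(b) and completing the square gives
$$J(z)\ge\Phi(\bar w)+\|y\|^2+2\langle\lambda,w\rangle+o(\varepsilon^2)$$
for a function $\Phi$, with equality when $v^\perp=0$. Subtract the corresponding relation for $z'$. ∎

**Lemma 5.** *Uniformly in $\Delta$ and in schedules with the same $M$, the trajectory $z^{\mathcal T}$ is close, has $v^\perp=0$, and satisfies $y=S_{\mathcal T}\bar w+o(\varepsilon)$.*

*Proof.* The prediction error $\tilde x_t=x_t-\hat x_t$ vanishes on $\mathcal T$. While the true and predicted trajectories stay near $\bar z$, (2) gives $v_t\in E_t$ and
$$\begin{aligned}v_t&=-K_t\tilde x_t+o(1)\|\tilde x_t\|,\\ \tilde x_{t+1}&=A_t\tilde x_t+w_t+o(1)\|\tilde x_t\|\qquad(t+1\notin\mathcal T).\end{aligned} \tag{11}$$
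Fix a small $\eta$ and suppose that $\|\delta z\|_{[0,T)}+\|\tilde x\|_{[0,T)}\le\eta/2$. Then $\|w\|_{[0,T)}\le C\varepsilon$. Since $\tilde x$ is reset at least every $M$ steps, $\|\tilde x\|_{[0,T]}+\|v\|_{[0,T)}\le C\varepsilon$. Lemma 3(a) and $u_T=\kappa(x_T-\tilde x_T)$ give $\|\delta z\|_{[0,T]}\le C\varepsilon$.

For small $\varepsilon$, the hypothesis thus propagates to $T+1$, so $z^{\mathcal T}$ is close. Solving (11) gives $H_t^{1/2}v_t=\sum_{\tau(t)\le s<t}S_{ts}\bar w_s$ up to an $\ell_2$ error $o(\varepsilon)$. Adding $S_{\mathbb N}\bar w$ completes the proof. ∎

**Lemma 6.** *With the same uniformity, every trajectory $z$ of (1) from $x_0$ with $J(z)\le J(z^{\mathcal T})$ is close.*

*Proof.* Take any sequence of such trajectories with $\varepsilon\to0$. Their costs are at most $V(x_0)+O(\varepsilon)$. Since $J^{1/2}$ is an equivalent Hilbert norm on $\ell_2$, a subsequence converges weakly, and hence componentwise. Its limit is an admissible nominal trajectory of cost at most $V(x_0)$. Uniqueness of $\kappa$ forces this limit to be $\bar z$. The Hilbert norms then converge as well, so the convergence is strong. Thus $\|\delta z\|\to0$ uniformly, and Lemma 3 applies.

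By (6) and (7),
$$J(z)=V(x_0)+2\langle\lambda,\bar w\rangle+\sum_tq(z_t)+O(\varepsilon^2+\varepsilon\|\delta z\|).$$
Compare this with the same formula for $z^{\mathcal T}$, for which $\sum_tq=O(\varepsilon^2)$. Lemma 3(a),(b) give
$$\|v^\parallel\|^2+\sum_t\|v_t^\perp\|\le C\varepsilon(\varepsilon+\|v\|).$$
The left side is at least $\|v\|^2$ for small $\varepsilon$. Hence $\|v\|=O(\varepsilon)$, and both closeness estimates follow. ∎

### B. Proof of Theorem 1

*Upper bound.* In the infimum defining $V_\Delta$, it suffices to consider trajectories $z'$ with $J(z')\le J(z^{\mathcal T})$. These are close by Lemma 6. Apply Lemma 4 to $z=z^{\mathcal T}$ and $z'$, and put $d=y-y'$. The Lipschitz condition and (9) give $\langle\lambda,w-w'\rangle\le\varepsilon p(d)+o(\varepsilon^2)$. By Lemma 5,
$$\begin{aligned}J(z^{\mathcal T})-J(z')&\le2\langle S_{\mathcal T}\bar w,d\rangle+2\varepsilon p(d)-\|d\|^2+o(\varepsilon^2)\\&\le2\varepsilon\sigma_{\mathcal T}\|d\|-\|d\|^2+o(\varepsilon^2)\ \le\ \varepsilon^2\sigma_{\mathcal T}^2+o(\varepsilon^2).\end{aligned}$$
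In particular, $V_\Delta(x_0)=V(x_0)+O(\varepsilon)$ uniformly. Dividing by $V_\Delta(x_0)$ proves the upper bound.

*Lower bound.* Fix $d\in\mathcal Y$, $\omega\in\mathcal W$, $\theta\in(0,1)$, and $T\in\mathbb N$. For $t<T$ with $a_t>0$, let
$$\chi_t(z)=\min\Big\{1,\frac{(a_t-|z-\bar z_t|)_+}{(1-\theta)a_t}\Big\}.$$
Let $z^{\mathcal T}$ be the closed loop under the mismatch $\varepsilon(1-\theta)\omega_t\chi_t$ at these times and zero at all others. Now define
$$\psi_t(z)=\min\{|z-z_t^{\mathcal T}|,\ (\theta a_t-|z-\bar z_t|)_+\},\qquad
\Delta_t=\varepsilon(1-\theta)\omega_t\chi_t-\varepsilon\hat\lambda_t\psi_t,$$
where $\hat\lambda_t=\lambda_t/\|\lambda_t\|$, or $0$ if $\lambda_t=0$. At all other times, set $\Delta_t=0$. Note that $a_t=0$ implies $\omega_t=\lambda_t=0$.

On the ball $|z-\bar z_t|\le\theta a_t$, we have $\chi_t=1$, and outside it $\psi_t=0$. Splitting segments at its boundary shows that $\Delta_t$ is $\varepsilon$-Lipschitz. Also $\Delta_t(0)=0$, so $\Delta\in\mathcal D_\varepsilon$. Since $\psi_t(z_t^{\mathcal T})=0$, the closed loop under $\Delta$ is still $z^{\mathcal T}$.

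Let $v$ belong to $z^{\mathcal T}$, and generate a competitor $z'$ by
$$u'_t=\kappa(x'_t)+v_t-\varepsilon H_t^{-1/2}d_t.$$
For small $\varepsilon$, induction with Lemma 3(a) shows that $z'$ is close and that $u'_t$ stays in the face of $\bar u_t$. Thus $z'$ is admissible, $v'^\perp=0$, and $y'=y-\varepsilon d$. For $t<T$ and small $\varepsilon$,
$$\bar w_t=\varepsilon(1-\theta)\omega_t+O(\varepsilon^2),\qquad w_t-w'_t=\varepsilon\hat\lambda_t|z_t^{\mathcal T}-z'_t|.$$
By (9) and the equality case of (10),
$$\frac{J(z^{\mathcal T})-J(z')}{\varepsilon^2}\to2\sum_{t<T}\Big[(1-\theta)\langle(S_{\mathcal T}^*d)_t,\omega_t\rangle+\|\lambda_t\||(\mathcal Zd)_t|\Big]-\|d\|^2.$$
Let $T\to\infty$ and $\theta\to0$, and maximize over $\omega$ and $d$. By homogeneity in $d$, the supremum is $\sigma_{\mathcal T}^2$. ∎

## Appendix B: Details of Section V

### A. Auxiliary Lemmas

*Proof of Lemma 1.* We use a trigonometric factorization in the spirit of [12]. Doubling its period makes the covariance convex on the relevant range, so that Pólya's decomposition into triangles [13] realizes it by signs.

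For $k=1,\dots,2r$, let
$$\theta_k=\frac{(2k-1)\pi}{2r},\qquad\mu_k=\frac1{2r\sin(\theta_k/2)}>0.$$
For integers $d\ge0$, we have $\sin((d+\frac12)\theta)/\sin(\theta/2)=\sum_{|l|\le d}e^{\mathrm il\theta}$. Also $\sum_ke^{\mathrm il\theta_k}=0$ for $0<|l|<2r$. Hence
$$\sum_k\mu_k\sin\big((d+\tfrac12)\theta_k\big)=\begin{cases}1,&0\le d<r,\\-1,&-r<d<0.\end{cases} \tag{12}$$
In $\mathbb C^{2r}$ with its real inner product, set
$$X_i=\big(\mathrm i\sqrt{\mu_k}\,e^{\mathrm i(i-1/2)\theta_k}\big)_k,\qquad Y_j=\big(\sqrt{\mu_k}\,e^{\mathrm ij\theta_k}\big)_k.$$
Then $\langle X_i,Y_j\rangle$ is (12) with $d=j-i$. Writing $G(d)=\sum_k\mu_k\cos(d\theta_k)$, we also have $\|X_i\|^2=G(0)$ and $\langle Y_j,Y_l\rangle=G(j-l)$.

Clearly $G(r)=0$. The identity $\sum_{k=1}^{2r}\sin((2k-1)x)=\sin^2(2rx)/\sin x$ gives
$$\delta_d:=G(d)-G(d+1)=\frac1r\csc\frac{(2d+1)\pi}{4r},\qquad0\le d<r.$$
These numbers are positive and decreasing. With the convention $\delta_r=0$, it follows that
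$$G(d)=\sum_{h=1}^rm_h\Big(1-\frac{|d|}h\Big)_+\quad(|d|<r),\qquad m_h=h(\delta_{h-1}-\delta_h)\ge0.$$

Choose $h$ with probability $m_h/G(0)$. Cut the integers into blocks of length $h$ with a uniformly random offset, and give each block an independent fair sign. Let $b_j$ be the sign at $j$. Then $\mathbb E[b_jb_l]=G(j-l)/G(0)$.

Consequently, $Y_j\mapsto\sqrt{G(0)}\,b_j$ extends to a linear isometry $U$ on the real span of $Y_1,\dots,Y_r$. Let $\tilde X_i$ be the projection of $X_i$ onto this span, and put $\varrho_i=\sqrt{G(0)}\,U\tilde X_i$. Then $\mathbb E[\varrho_ib_j]=\langle X_i,Y_j\rangle$ and $\mathbb E\varrho_i^2\le G(0)^2$.

Finally, $\delta_0\le\sqrt2$, and convexity of the cosecant gives
$$G(0)=\sum_{d<r}\delta_d\le\sqrt2+\frac2\pi\int_{\pi/(2r)}^{\pi/2}\csc x\,dx\le\sqrt2+\frac2\pi\ln\frac{4r}\pi<\gamma_r.\qquad∎$$

*Proof of Lemma 2.* The construction has three parts.

*Delay line.* Choose $L\ge1$ with $\varphi_k=0$ for $|k|>L$. On an orthonormal basis $e_{-L},\dots,e_L$, with $e_k=0$ for $|k|>L$, take
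$$Ae_k=e_{k-1}\quad(|k|\le L),\qquad B=e_0,\qquad Q=I,\qquad R=1.$$
The Riccati solution is diagonal. Its entries are $\rho_k=L+1+k$ for $k\le0$ and $\rho_k=k+\rho_0/H$ for $k\ge1$, where $H=1+\rho_0$. The gain is $K=-(\rho_0/H)e_1^\top$. Substitution into (3) gives $S_{ts}=0$ for $|t-s|>L$, and otherwise
$$S_{ts}=H^{-1/2}\rho_{\min\{t-s,0\}}\,e_{t-s}^\top.$$
Hence the vector $\phi=\sum_{|k|\le L}\varphi_ke_k/\rho_{\min\{k,0\}}$ satisfies $S_{ts}\phi=H^{-1/2}\varphi_{t-s}$.

*Direction of the mismatch.* Write the delay-line state as $\Theta_\nu x'$, where $\Theta_\nu=\phi\phi^\top/\|\phi\|+\nu I$ and $\nu>0$. Use $x'$ as the new state, with weight $\Theta_\nu^2$. The kernel becomes $S_{ts}\Theta_\nu$. The limit $\Theta_0$ maps the unit ball onto the segment $[-\phi,\phi]$.

*Size of the mismatch.* Since $\mathcal N_{\mathcal T}$ is continuous in $\alpha$, assume that $\alpha_t>0$ exactly for $t<T$. Append an uncontrolled, decoupled state $\zeta\in\mathbb R^T$ with cost $\eta^2\|\zeta\|^2$. Its dynamics matrix is given by $A_ce'_t=(\alpha_{t+1}/\alpha_t)e'_{t+1}$ for $t<T-1$ and $A_ce'_{T-1}=0$. Start from $(x',\zeta)=(0,\alpha_0e'_0)$.

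Then $\bar u=0$, $a_t=\alpha_t$, and $\|\lambda\|=O(\eta^2)$. The kernel vanishes on the $\zeta$ components, and neither it nor $\mathcal Z$ depends on $\eta$. Letting $\eta\to0$ removes $p$ from (5). Letting $\nu\to0$ then gives $H^{-1/2}\mathcal N_{\mathcal T}$. All these approximations are uniform in $\mathcal T$, because the kernel is banded. ∎

### B. Proof of Theorem 2

By the Hahn–Banach theorem, $p$ is the support function of the symmetric convex set $\mathcal G=\{g\in\mathcal Y:\langle g,\cdot\rangle\le p\}$. Therefore
$$\sigma_{\mathcal T}=\sup_{w\in\mathcal W,\ g\in\mathcal G}\|S_{\mathcal T}w+g\|. \tag{13}$$
Neither $\mathcal W$ nor $\mathcal G$ depends on the schedule. Write $\sigma=\sigma_{\mathcal T}$, and fix $w\in\mathcal W$ and $g\in\mathcal G$. Let $w_I$ denote $w$ with its entries outside $I$ set to zero.

(i) Let $t^*$ be the additional time, and put
$$y^-=S_{\mathcal T}w_{[0,t^*)},\qquad y^+=S_{\mathcal T}w_{[t^*,\infty)}+g.$$
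By (13), $\|y^+\pm y^-\|\le\sigma$. Row $t$ of $S_{\mathcal T'}w+g$ equals $y_t^++y_t^-$ for $t<t^*$ and $y_t^+$ for $t\ge t^*$. In both cases, its squared norm is at most
$$\|y_t^++y_t^-\|^2+\tfrac13\|y_t^+-y_t^-\|^2=\|y_t^+\|^2+\tfrac13\|y_t^++2y_t^-\|^2.$$
Summing over $t$ gives $\sigma_{\mathcal T'}^2\le\frac43\sigma^2$.

For (ii) and (iii), let $D$ be the block-diagonal part of $S_{\mathcal T}$. That is, $(Dw)_t=\sum_{s\in I}S_{ts}w_s$ when $t$ lies in the interval $I$ of $\mathcal T$. For any finite set of intervals and independent fair signs $\epsilon_I$,
$$\sum_I\|Dw\|_I^2\le\sum_I\|S_{\mathcal T}w_I\|^2=\mathbb E\Big\|S_{\mathcal T}\sum_I\epsilon_Iw_I\Big\|^2\le\sigma^2.$$
Hence
$$\|Dw\|\le\sigma\qquad\text{for all }w\in\mathcal W. \tag{14}$$
Let $I_1,I_2,\dots$ be the consecutive pieces into which $\mathcal T'$ cuts $I$. The operator $\Lambda=S_{\mathcal T}-S_{\mathcal T'}$ satisfies
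$$(\Lambda w)_t=\sum_{j<i}\sum_{s\in I_j}S_{ts}w_s\qquad(t\in I_i),$$
and (13) gives $\sigma_{\mathcal T'}\le\sigma+\sup_{w\in\mathcal W}\|\Lambda w\|$.

(ii) Let $w'$ agree with $w$ on all first pieces and vanish elsewhere. Then $\Lambda w$ is the restriction of $Dw'$ to the second pieces. By (14), $\|\Lambda w\|\le\sigma$, so $\sigma_{\mathcal T'}\le2\sigma$.

(iii) Take the variables of Lemma 1. Obtain $w^b\in\mathcal W$ by multiplying $w$ by $b_j$ on the $j$th piece of every interval. For $t\in I_i$,
$$(Dw-2\Lambda w)_t=\mathbb E[\varrho_i(Dw^b)_t].$$
The Cauchy–Schwarz inequality and (14) give
$$\|Dw-2\Lambda w\|^2\le\gamma_r^2\,\mathbb E\|Dw^b\|^2\le\gamma_r^2\sigma^2.$$
Thus $\|\Lambda w\|\le\frac12(1+\gamma_r)\sigma$, and $\sigma_{\mathcal T'}\le(\pi^{-1}\ln r+2.3)\sigma$. ∎

### C. Proof of Theorem 3

The upper bounds follow from Theorem 2. For the lower bounds, we apply Lemma 2. Unspecified entries of $\varphi$ and $\alpha$ are zero.

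(i) Take $(\varphi_{-1},\varphi_0,\varphi_1)=(1,\sqrt2,-1)$ and $(\alpha_0,\alpha_1)=(1,\sqrt2)$. For $\mathcal T$, the objective is
$$(\sqrt2\omega_0+\omega_1)^2+(\sqrt2\omega_1-\omega_0)^2=3(\omega_0^2+\omega_1^2),$$
so $\mathcal N_{\mathcal T}^2=9$. For $\mathcal T'$, the term $-\omega_0$ is deleted, and $\omega=\alpha$ gives $12$.

(ii) Fix $a\in(0,1)$. Let $b(z)=\sum_kb_kz^k$ be a Fejér mean of the Taylor series of $(z-a)/(1-az)$. Then $|b|\le1$ on the unit circle, $b(0)=-a$, and $b(1)\to1$ as the degree grows.

Set $\varphi_{1-2k}=b_k$, and set $\alpha_{2j}=1$ for $0\le j<T$. Only odd rows are nonzero. Row $2j+1$ equals $\sum_{k\ge0}b_k\omega_{2j+2k}$ for $2\mathbb N$, and the same sum over $k\ge1$ for $\mathbb N$. Parseval's identity in the first case and $\omega=\alpha$ in the second give
$$\mathcal N_{2\mathbb N}^2\le T,\qquad\mathcal N_{\mathbb N}^2\ge(T-\deg b)(b(1)+a)^2.$$
Let $T\to\infty$, then $\deg b\to\infty$, and then $a\to1$.

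(iii) Take $\varphi_k=-1/k$ for $0<|k|<r$, and $\alpha_t=1$ for $t<r$. For $r\mathbb N$, the nonzero rows form the $r\times r$ matrix with off-diagonal entries $1/(s-t)$ and zero diagonal. Its spectral norm is at most $\pi$ by Hilbert's inequality [14]. Hence $\mathcal N_{r\mathbb N}\le\pi\sqrt r$.

For $\mathbb N$ and $\omega=\alpha$, the rows are the harmonic numbers $h_{r-1},\dots,h_0$, where $h_j=\sum_{k=1}^j1/k$. Their sum is $r(h_r-1)$, so $\mathcal N_{\mathbb N}\ge\sqrt r(h_r-1)$. The claim follows from $h_r>\ln r+\frac12$ and $1/(2\pi)<0.16$.

It remains to maximize over initial states in the same systems. By homogeneity, normalize $V(x_0)=1$, so that $c_{\mathcal T}=\sigma_{\mathcal T}^2$. Below, $C$ depends only on $r$, and $C_\nu$ only on $r$ and $\nu$. For $\eta\le1$,
$$a_t\le\|A_c^t\zeta_0\|+a'_t,\qquad\sum_t\|A_c^t\zeta_0\|^2\le\eta^{-2},\qquad\|a'\|+\|\lambda\|\le C_\nu,$$
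where $a'_t=\|\bar x'_t\|+\|\bar u_t\|$. Also $A_c^r=0$. Split each $w\in\mathcal W$ according to the two summands, and apply Hilbert's inequality to the first part. This gives
$$\sup_{x_0}\sqrt{c_{r\mathbb N}}\le\frac{\pi+C\nu}{\eta\sqrt H}+C_\nu.$$
The initial state in Lemma 2 has $V(x_0)=\eta^2r$ and gives $\sqrt{c_{\mathbb N}}\ge(h_r-1)/(\eta\sqrt H)$. Let $\eta\to0$ and then $\nu\to0$.

(iv) Choose $t^*\in\mathcal T\setminus\mathcal T'$, so that $t^*\ge1$. Set $\varphi_1=1$ and $\alpha_{t^*-1}=1$. The only relevant entry is $(t^*,t^*-1)$. It is deleted by $\mathcal T$ and kept by $\mathcal T'$, so $\mathcal N_{\mathcal T}=0$ and $\mathcal N_{\mathcal T'}=1$. ∎

### D. Proof of Proposition 1

Take $n=7$, $\mathcal U=\mathbb R$, $Q=I$, $R=1$, $x_0=e_1$, and
$$f(x,u)=\big(0,\ x^{(1)},\ x^{(2)}+|u-x^{(5)}|,\ x^{(3)}+\min\{|x^{(6)}|,\beta|x^{(7)}|\},\ 0,\ \beta u,\ 0\big).$$
Every nominal trajectory from $x_0$ costs at least $4+\|u\|^2$. The unique optimal plan is therefore $u=0$, with states $e_1,e_2,e_3,e_4,0,\dots$.

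Zero input brings every nominal state to the origin in four steps, so $\|x\|^2\le V(x)\le C_\beta\|x\|^2$. Hence $V$ contracts by the factor $1-1/C_\beta$ at each step of an optimal plan. Choose $M\ge4$ so that every optimal plan reduces the state norm by a factor of at least $4$ in $M$ steps. For small $\varepsilon$, Lipschitz continuity shows that the true state norm at least halves over each interval of $M\mathbb N$. Each interval costs at most a $\beta$-dependent multiple of its initial squared state norm.

*Schedule $M\mathbb N$.* The input is zero on the first interval. The map $f(x,0)$ differs from $(0,x^{(1)},x^{(2)},x^{(3)},0,0,0)$ by at most $|x^{(5)}|+|x^{(6)}|$. Thus $x_t=\bar x_t+O(\varepsilon)$ for $t\le4$, with absolute constants. The total cost is at most $4+O(\varepsilon)+O_\beta(\varepsilon^2)$.

Conversely, a trajectory of cost at most $5$ has $\|\Delta_t(z_t)\|\le4\varepsilon$. Hence $x_t^{(t+1)}\ge1-4t\varepsilon$ for $t\le3$, and $V_\Delta(x_0)\ge4-O(\varepsilon)$ with an absolute constant. This proves the first inequality.

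*Schedule $M\mathbb N\cup\{1\}$.* Take $\Delta_t(x,u)=\varepsilon(x^{(1)}e_5+x^{(2)}e_7)$. Then $x_1=e_2+\varepsilon e_5$. The new plan has zero inputs after time $1$, and $u_1$ minimizes
$$(1+\beta^2)u^2+2(1+|u-\varepsilon|)^2.$$
For $(1+\beta^2)\varepsilon\le2$, the minimizer is $u_1=\varepsilon$. It follows that $x_2=e_3+\beta\varepsilon e_6+\varepsilon e_7$ and $x_3^{(4)}=1+\beta\varepsilon$. The closed-loop cost is therefore at least $4+2\beta\varepsilon$. Under the same mismatch, zero input costs $4+4\varepsilon+4\varepsilon^2$. This proves the second inequality. ∎
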